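\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cle}{\preccurlyeq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Semidefinite lifts of simple polytopes can be made rational]{Semidefinite lifts of simple polytopes can be made rational at polynomial cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The smallest positive semidefinite (psd) factorization of the slack matrix of a rational polytope may require irrational numbers, even when the polytope is simple. We show that for simple and simplicial polytopes of any dimension the saving is at most polynomial. If the vertices have bit length $n$ and there is a real factorization of size $k$, then there is an exact rational factorization whose size and bit length are polynomial in $n$ and $k$. The real factorization need only be correct to polynomially many bits. For an arbitrary polytope the same holds for the inequalities of bit length $n$ that define simplex faces. We also prove these statements for nonnegative factorizations, with a quasi-polynomial bound.
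\end{abstract}

\maketitle

The \emph{positive semidefinite (psd) rank} of the slack matrix of a polytope is the size of the smallest semidefinite program whose feasible set projects onto the polytope \cite{GPT,FMPTW}. Such a \emph{lift} may use arbitrary real numbers. Gouveia, Fawzi and Robinson \cite{GFR} showed that this matters: there is a simple three-dimensional lattice polytope of psd rank four that has no rational psd factorization of size four. In this note we ask how much irrational numbers can save. We show that for simple and simplicial polytopes they save at most a polynomial. If such a polytope has psd rank $k$ and each vertex can be written with $n$ bits, then it has an exact rational lift of total encoding length $(nk)^{O(1)}$. Every vertex has a rational preimage, and every facet a rational dual certificate, of the same length. The exponent does not depend on the dimension. For an arbitrary $0/1$ polytope we obtain a rational semidefinite program of this length that is exact for every $n$-bit objective with a unique optimum.

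Cohen and Rothblum \cite{CR} asked whether the \emph{nonnegative rank} depends on the field, and it does \cite{CKMSW,ShitovNN}. Shitov \cite{ShitovPSD} showed that adjoining any real algebraic irrationality to $\mathbb Q$ changes the psd rank of some rational matrix. In the positive direction, the closest work is that of Rothvo{\ss} \cite[Thm.~6]{Rothvoss}, who rounded any real linear lift of a $0/1$ polytope to a short rational one that is \emph{approximately} correct. He conjectured that this can be done exactly \cite[Conj.~8]{Rothvoss}. Bri\"et, Dadush and Pokutta \cite{BDP} extended his rounding method to psd factorizations. For exact rational psd factorizations of simple polytopes we know of no earlier general bound that is subexponential in $n$ and $k$.

Our proof starts from this rounding method and removes its error. We first subtract from the slack matrix an explicit rational matrix, built from Hamming distances between vertices, and hold it in reserve. We then round a factorization of what is left. The rounding error is tiny and is computed by a small Boolean circuit, and we show that the reserve can absorb any such error.

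We regard a matrix as a function of a row index and a column index. Products of such matrices are entry-wise, and $[\,\cdot\,]$ is the indicator of a statement. Logarithms are to base two. A rational number \emph{has $n$ bits} if its numerator and denominator are at most $2^n$ in absolute value.

\begin{definition}
A \emph{psd factorization} of size $k$ of a matrix $M$ consists of real symmetric $k\times k$ psd matrices $A_i$ and $B_j$ with $M(i,j)=\langle A_i,B_j\rangle$ for all $i,j$. The least possible $k$ is the \emph{psd rank} of $M$. The \emph{cost} of $M$ is the least $K$ such that $M$ has a psd factorization of size at most $K$ whose entries are rational numbers with $K$ bits. Requiring the factors to be diagonal gives the \emph{nonnegative rank} and the \emph{diagonal cost}.
\end{definition}

We will build factorizations from the following rules.

\begin{lemma}\label{lem:rules}
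\quad
\begin{enumerate}
\item A sum of $m$ matrices of cost at most $K$ has cost at most $mK$, and a product of two has cost $O(K^2)$. Scaling the rows or the columns of such a matrix by nonnegative $K$-bit numbers gives cost at most $2K$. Deleting or repeating rows or columns does not increase the cost.
\item A nonnegative matrix with $K$-bit entries and at most $K$ distinct rows has cost at most $K$.
\item Let each of the matrices $u_1,\dots,u_m$ be a sum of $K$ terms $a(i)b(j)$, where $a$ and $b$ have $K$-bit values. If $Q$ is an $m\times m$ psd matrix with $K$-bit entries, then $\sum_{\alpha,\beta}Q_{\alpha\beta}u_\alpha u_\beta$ has cost $O(mK)$.
\end{enumerate}
Parts (1) and (2) also hold for the diagonal cost.
\end{lemma}

\begin{proof}
For (1), take direct sums, Kronecker products and scalar multiples of the factors. For (2), give each distinct row its own diagonal position. For (3), collect the $mK$ values $a(i)$ in a vector $\mathbf a_i$, and the corresponding values $b(j)$ in a diagonal matrix $D_j$. The factors are $\mathbf a_i\mathbf a_i^T$ and the ordinary matrix product $D_j(Q\otimes\mathbf 1\mathbf 1^T)D_j$.
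\end{proof}

Call a matrix \emph{cheap} if its cost is bounded by a fixed polynomial in the parameters at hand, and write $F\cle G$ if $G-F$ is cheap. By Lemma~\ref{lem:rules} we may add or chain polynomially many such relations, and we may multiply a relation by a cheap matrix a bounded number of times.

The next proposition collects the three results that we take from the literature.

\begin{proposition}\label{prop:quotes}
\quad
\begin{enumerate}
\item \cite[Ch.~21]{AB} There are constants $D_0$ and $\lambda_0<1$ with the following property. On any number of vertices there is a $D_0$-regular multigraph whose normalized adjacency matrix has norm at most $\lambda_0$ on the vectors of mean zero.
\item \cite[\S\S3--4]{Rothvoss} A finite family of vectors spanning a space of dimension $r$ has $r$ members such that every member is a linear combination of these with coefficients in $[-1,1]$. (Choose a basis of maximal volume.)
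\item \cite[Ch.~4]{GLS} Given rational symmetric $K\times K$ matrices $B_1,\dots,B_r$ and rational numbers $b_1,\dots,b_r$ and $\varepsilon>0$, one can compute in polynomial time a rational psd matrix $A$ of trace at most $K$ that minimizes $\max_l|\langle A,B_l\rangle-b_l|$, up to an additive $\varepsilon$, among all psd matrices of trace at most $K$.
\end{enumerate}
\end{proposition}

We first develop the tool that absorbs errors. Let $\Delta(x,y)$ be the Hamming distance between bit strings. Hrube\v{s} \cite{Hrubes} proved that if a Boolean function $\beta$ has a small circuit, then $\Delta-\varepsilon$ has small nonnegative rank on $\beta^{-1}(0)\times\beta^{-1}(1)$ for sufficiently small $\varepsilon>0$. Following a circuit gate by gate loses a constant factor at each level. We cannot afford this, because the circuit that computes our rounding error gets deeper as the error gets smaller. We therefore follow a fingerprint of the whole state of the circuit. Its ingredients are standard, namely low-degree extensions \cite{BFLS} and walks on expanders \cite{AKS}. What we need in addition is that the bound on its collision probability has a cheap factorization. In the next two lemmas, cheap means of cost $s^{O(1)}$.

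\begin{lemma}\label{lem:hash}
For every $s\geq2$ there are a prime $q$, an integer $r$ with $q^r\leq s^{O(1)}$, and a list of $s^{O(1)}$ linear maps $h:\FF_q^s\to\FF_q^r$ with the following property. For $z,z'\in\{0,1\}^s$, let $e(z,z')$ be the fraction of the maps with $h(z)=h(z')$, and let $\delta_i(z,z')=[z_i\neq z_i']$. Then, with $\gamma=1/(4s)$,
\[
\delta_i\,e\cle\gamma\,\delta_i\qquad(i=1,\dots,s).
\]
\end{lemma}

\begin{proof}
Put $t=\lceil\sqrt{\log s}\,\rceil+1$ and $\ell=\lceil\log s/\log t\rceil\leq t^2$, so that $s\leq t^\ell\leq ts$. Choose a prime $q$ with $2t^4\leq q\leq4t^4\leq t^6$. Then $q^\ell$ and $q^t$ are $s^{O(1)}$, and $\ell t/q\leq\rho:=1/(2t)$.

Identify $1,\dots,s$ with distinct points of the grid $\{1,\dots,t\}^\ell\subseteq\FF_q^\ell$. Let $\tilde z$ be the polynomial of degree less than $t$ in each variable that takes the value $z_i$ at the point $i$ and vanishes on the rest of the grid. It depends linearly on $z$. For $\alpha\in\FF_q^\ell$ let $Z_\alpha=[\tilde z(\alpha)=\tilde z'(\alpha)]$, and let $\mu=\EE_\alpha Z_\alpha$, where $\EE$ denotes the uniform average.

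If $\Lambda$ is a line through $\alpha$ parallel to an axis, then
\[
(1-t/q)(1-Z_\alpha)\cle\EE_{\alpha'\in\Lambda}(1-Z_{\alpha'}).
\]
Indeed, the difference is nonnegative because a nonzero polynomial of degree less than $t$ has fewer than $t$ roots. It has at most $q^t$ distinct rows, since a row depends only on the restriction of $\tilde z$ to $\Lambda$. Starting at the point $i$ and using the $\ell$ directions in turn, we obtain $(1-t/q)^\ell\delta_i\cle1-\mu$. As $(1-t/q)^\ell\geq1-\rho$, multiplying by $\delta_i$ gives
\begin{equation}\label{eq:base}
\delta_i\,\mu\cle\rho\,\delta_i .
\end{equation}

Take the $O(\log t)$-th power of the graph in Proposition~\ref{prop:quotes}(1). This gives a multigraph on $\FF_q^\ell$ of degree $D=t^{O(1)}$ whose normalized adjacency matrix $W$ has norm at most $\sqrt\rho$ on the vectors of mean zero. Let $r$ be least with $t^r\geq\gamma^{-2}$. Then $q^r$ and $D^r$ are $s^{O(1)}$. Our list contains the map $z\mapsto(\tilde z(\alpha_1),\dots,\tilde z(\alpha_r))$ once for each walk $\alpha_1,\dots,\alpha_r$.

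Define vectors indexed by $\FF_q^\ell$, whose coordinates are matrices in $(z,z')$, by $v^0=\mathbf 1$ and $v^j=W(Zv^{j-1})$, where $(Zv)_\alpha=Z_\alpha v_\alpha$. Then $e=\EE_\alpha v^r_\alpha$. Each $v^j_\alpha$ is an average over $D^j$ walks of a sum of $q^j$ products of a row indicator and a column indicator, so Lemma~\ref{lem:rules}(3) applies to it. Write $\|v\|^2=\EE_\alpha v_\alpha^2$, and put $v=v^{j-1}$ and $u=Zv$. By that lemma the three matrices
\begin{gather*}
(\EE_\alpha u_\alpha)^2+\rho\|u\|^2-\|Wu\|^2,\qquad
\|v\|^2-\|u\|^2=\|v-u\|^2,\\
\mu\|v\|^2-(\EE_\alpha u_\alpha)^2=\tfrac12\,\EE_{\alpha,\alpha'}(Z_\alpha v_{\alpha'}-Z_{\alpha'}v_\alpha)^2
\end{gather*}
are cheap, the first being a psd quadratic form in $u$. Hence $\|v^j\|^2\cle(\mu+\rho)\|v^{j-1}\|^2$. By \eqref{eq:base} we get $\delta_i\|v^j\|^2\cle t^{-1}\delta_i\|v^{j-1}\|^2$, and chaining these relations gives $\delta_i\|v^r\|^2\cle\gamma^2\delta_i$. Finally $\|v^r-\gamma\mathbf 1\|^2$ is cheap, which says that $2\gamma e\cle\gamma^2+\|v^r\|^2$. Multiplying by $\delta_i/(2\gamma)$ finishes the proof.
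\end{proof}

Circuits have fan-in at most two, and their size counts both inputs and gates. We say that a circuit of size $s$ \emph{computes} a function $\varphi$ if $\varphi$ has values in $2^{-s}\ZZ$ and the circuit outputs the binary digits of $\max(\varphi,0)$ and $\max(-\varphi,0)$.

\begin{lemma}\label{lem:circuit}
Let $X\subseteq\{0,1\}^L$, and let $\varphi:X\to[-\eta,\eta]$ be computed by a circuit of size $s\geq2$, where $\eta\in[2^{-s},2^s]$ is a power of two. Then, on $X\times X$,
\[
\pm\bigl(\varphi(x)-\varphi(y)\bigr)\cle24\,\eta\,\Delta(x,y).
\]
\end{lemma}

\begin{proof}
Number the nodes of the circuit in order of evaluation, inputs first. Let $z^j(x)\in\{0,1\}^s$ list the values of the first $j$ nodes on input $x$, followed by zeros. Put $e_j(x,y)=e(z^j(x),z^j(y))$, and let $\delta_a(x,y)$ indicate that node $a$ has different values on $x$ and $y$. The matrix $1-e_j$ is cheap by Lemma~\ref{lem:rules}(2). For $a\leq j$, Lemma~\ref{lem:hash} gives $\delta_a=\delta_ae_j+\delta_a(1-e_j)\cle\gamma\delta_a+(1-e_j)$, and so
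\begin{equation}\label{eq:read}
\delta_a\cle2(1-e_j).
\end{equation}

Fix a map $h$ from the list, and let $I_j=[h(z^j(x))=h(z^j(y))]$. By linearity, $h(z^j)$ is determined by $h(z^{j-1})$ and the value of node $j$. Therefore $I_{j-1}-\delta_j\cle I_j$ if $j$ is an input, and $I_{j-1}(1-\delta_a-\delta_b)\cle I_j$ if $j$ is a gate fed by the nodes $a$ and $b$. In both cases the difference is nonnegative and has at most $4q^r$ distinct rows.

Now average over $h$. Since $e_0=1$, the inputs give $1-e_L\cle\Delta$. For a gate, Lemma~\ref{lem:hash} and \eqref{eq:read} give
\[
1-e_j\cle1-e_{j-1}+\gamma(\delta_a+\delta_b)\cle(1+1/s)(1-e_{j-1}).
\]
It follows that $1-e_s\cle3\Delta$, and hence $\delta_a\cle6\Delta$ for every node $a$. If $\beta$ is the function computed at node $a$, then $\pm(\beta(x)-\beta(y))\cle\delta_a$ by Lemma~\ref{lem:rules}(2). The lemma follows, since $\varphi$ is a linear combination of its digits with coefficients of total absolute value at most $4\eta$.
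\end{proof}

We now turn to polytopes. Let $P\subset\RR^d$ be a full-dimensional polytope whose vertices have $n$-bit coordinates, where $d\geq1$ and $n\geq\max(d,2)$. Let $X$ be its vertex set. Write each facet inequality as $g\geq0$, where the affine function $g$ has coprime integer coefficients. The values $g(x)$, for $x\in X$, form the \emph{slack matrix} $S_P$. Let $Y$ be any set of affine functions $f$ with $n$-bit integer coefficients such that
\begin{equation}\label{eq:simplex}
f\geq0\text{ on }P,\quad\text{and the face }\{z\in P:f(z)=0\}\text{ is a nonempty simplex.}
\end{equation}
The matrix that we want to factor is $M(x,f)=f(x)$ on $X\times Y$. We assume that
\begin{equation}\label{eq:hyp}
S_P\text{ is entry-wise within }\varepsilon=2^{-n^c}\text{ of a matrix of psd rank at most }k,
\end{equation}
where $k\geq1$ and the integer $c$ is an absolute constant to be chosen at the end. From now on, cheap means of cost $(nk)^{O(1)}$.

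Call a number \emph{moderate} if its absolute value is at most $2^{n^{O(1)}}$, with an exponent that \emph{does not depend on $c$}. The exponents in bounds of the form $(nk)^{O(1)}$ may depend on $c$. The numbers of vertices and facets of $P$ are moderate. By Cramer's rule, so are the coefficients of the facet inequalities. The nonzero entries of $S_P$ and $M$ are moderate and have moderate reciprocals.

Call a real matrix \emph{almost cheap} if its entries are moderate and it lies within a moderate multiple of $\varepsilon$ of a matrix of real psd rank $(nk)^{O(1)}$. Write $F\lesssim G$ if $G-F$ is almost cheap. The property is preserved by sums of $n^{O(1)}$ terms, by products of two, by transposing, deleting or repeating rows and columns, and by scaling rows or columns by moderate nonnegative numbers. We use \eqref{eq:hyp} only through the next lemma.

\begin{lemma}\label{lem:valid}
Suppose that each column of a matrix with rows indexed by $X$ is the restriction of an affine function, and that all entries are nonnegative and moderate. Then the matrix is almost cheap.
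\end{lemma}

\begin{proof}
By Farkas' lemma, each column is a nonnegative combination of the columns of $S_P$. Summing over $X$ shows that the sum of the coefficients is moderate. Take the same combinations of the column factors given by \eqref{eq:hyp}.
\end{proof}

To speak of circuits and Hamming distances we encode the vertices as bit strings. We use repeated folding, in the spirit of Ben-Tal and Nemirovski \cite{BN}. For $u_0\in[-1,1]$ put $u_{j+1}=2|u_j|-1$. Two such sequences satisfy $4(u_j-u_j')^2=(u_{j+1}-u_{j+1}')^2+16|u_j||u_j'|\,[u_ju_j'<0]$, and therefore
\begin{equation}\label{eq:fold}
4^J(u_0-u_0')^2=(u_J-u_J')^2+16\sum_{j<J}4^{J-1-j}|u_j||u_j'|\,[u_ju_j'<0]
\end{equation}
for every $J$. Take $J=3n+3$ and $\tau=2^{-5n-5}$. The \emph{code} of an $n$-bit number $\xi$ is the list of signs of $u_0,\dots,u_{J-1}$, where $u_0=\xi/2^{n+1}+\tau$.

For $j<J$ we have $|u_j|\geq\tau$. Indeed, $u_j\equiv\pm2^ju_0$ modulo $\ZZ$, the number $2^j\xi/2^{n+1}$ is an integer or is at least $2^{-2n-1}$ away from every integer, and $\tau\leq2^j\tau\leq2^{-2n-3}$. The code confines $\xi$ to an interval of length $2^{-2n-1}$. This interval contains no other $n$-bit number, so $\xi$ can be recovered in polynomial time by continued fractions. The code of a vertex is the concatenation of the codes of its coordinates. For $x,y\in X$, we let $\Delta(x,y)$ be the Hamming distance between their codes. Congruences between vertices refer to their codes, read as binary integers.

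We can now define the reserve. Given $f\in Y$, let $y_1,\dots,y_m$ be the vertices at which $f$ vanishes. They depend on $f$, and $1\leq m\leq d+1$. The product of the differences of their codes has $n^{O(1)}$ prime divisors, so they are pairwise incongruent modulo some prime $p_f\leq n^{O(1)}$. Put
\[
\chi_i(x,f)=[x\equiv y_i \bmod p_f]\quad(2\leq i\leq m),\qquad\chi_1=1-\chi_2-\dots-\chi_m .
\]
For $m<i\leq d+1$ put $\chi_i=0$ and $y_i=y_1$. Each matrix $\chi_i$ is a sum of $n^{O(1)}$ terms $[x\equiv a\bmod p]\,\theta(f)$ with $\theta(f)\in\{0,1\}$. Let $\pi(x,f)$ be the vertex $y_i$ for which $\chi_i(x,f)=1$. Thus $f$ vanishes at $\pi(x,f)$, and $\pi(x,f)=x$ whenever $f(x)=0$. The reserve is
\[
H(x,f)=\Delta\bigl(x,\pi(x,f)\bigr)=\sum_i\chi_i(x,f)\,\Delta(x,y_i).
\]

\begin{lemma}\label{lem:reserve}
There is a moderate positive integer $C$ such that $H\lesssim CM$.
\end{lemma}

\begin{proof}
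The numbers $C_1,\dots,C_4$ below are positive and moderate. For $x\in X$, add up the facet inequalities that are tight at $x$ and multiply by a large moderate number. This gives an affine function $g_x$ with moderate coefficients such that $g_x(x)=0$ and $g_x(y)\geq|x_a-y_a|$ for every vertex $y$ and coordinate $a$. Write $\omega=x_a-y_a$ and $R=2^{n+1}$. In the identity
\[
2\bigl(R\,g_x(y)-\omega^2\bigr)=(g_x(y)-\omega)(R+\omega)+(g_x(y)+\omega)(R-\omega),
\]
all four factors on the right are nonnegative on $X\times X$ and affine in $y$. By Lemma~\ref{lem:valid}, $\omega^2\lesssim R\,g_x(y)$.

Now apply \eqref{eq:fold} to $x_a$ and $y_a$. The matrix $(u_J-u_J')^2$ has psd rank at most two. Each matrix $4^{J-1-j}|u_j||u_j'|-\tau^2$ has nonnegative rank at most two, since $vv'-\tau^2=(v-\tau)v'+\tau(v'-\tau)$. So the Hamming distance between the codes of $x_a$ and $y_a$ is $\lesssim$ a moderate multiple of $\omega^2$. Summing over $a$ gives
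\begin{equation}\label{eq:step1}
\Delta(x,y)\lesssim C_1\,g_x(y).
\end{equation}

Next we show that, for each $i$,
\begin{equation}\label{eq:step2}
H(x,f)\lesssim C_2\,\Delta(x,y_i).
\end{equation}
We can write $H(x,f)=\sum_\beta\theta_\beta(f)\beta(x)$ with $\theta_\beta(f)\in\{0,1\}$. Here $\beta$ runs over $n^{O(1)}$ indicator functions, each of which fixes the residue of the code modulo one prime $p\leq n^{O(1)}$ and the value of one bit. Since $H(y_i,f)=0$, we have $H(x,f)=\sum_\beta\theta_\beta(f)(\beta(x)-\beta(y_i))$. It thus suffices to show that $2\Delta(x,y)-\beta(x)+\beta(y)$ has nonnegative rank $n^{O(1)}$.

Let $\delta_l$ indicate that the codes of $x$ and $y$ differ in bit $l$. Let $\sigma_l$ indicate that the integers formed by their first $l$ bits differ modulo $p$. Then $\sigma_l\leq\sigma_{l-1}+\delta_l$, and $\beta(x)-\beta(y)\leq\sigma_{dJ}+\delta_{l}$ if $l$ is the bit fixed by $\beta$. In each of these inequalities the difference has at most $2p$ distinct rows. Adding them up proves \eqref{eq:step2}.

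Finally we use that $y_1,\dots,y_m$ are affinely independent. By Cramer's rule there are affine functions $\lambda_1,\dots,\lambda_m$, depending on $f$, with moderate coefficients and $\lambda_i(y_j)=[i=j]$ for $i,j\leq m$. After adding a moderate multiple of $f$, we may assume that $\lambda_i\geq1$ at all other vertices. Put $\lambda_i=0$ for $i>m$. By Lemma~\ref{lem:valid}, the matrices $\lambda_i(x)$ and $\sum_i\lambda_i(x)-1$ on $X\times Y$ are almost cheap.

Write $\hat z=(1,z)$. The affine map $w(z)=\sum_i\lambda_i(z)\hat y_i-\hat z$ vanishes at every vertex where $f$ does. So Lemma~\ref{lem:valid} gives $\pm w_a(x)\lesssim C_3M$ for each coordinate $w_a$. Identify $g_x$ with its coefficient vector. Since $g_x(x)=0$, scaling rows by the absolute values of these coefficients gives
\[
\sum_i\lambda_i(x)\,g_x(y_i)=\langle g_x,w(x)\rangle\lesssim C_4M .
\]
Together with \eqref{eq:step1} and \eqref{eq:step2}, this yields
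\[
H\lesssim\sum_i\lambda_i(x)H\lesssim C_2\sum_i\lambda_i(x)\Delta(x,y_i)\lesssim C_1C_2\sum_i\lambda_i(x)\,g_x(y_i)\lesssim C_1C_2C_4\,M .
\]
As $M$ is almost cheap, we may round the constant up to an integer.
\end{proof}

Let $M'$ be obtained from $CM$ by multiplying row $x$ by the least common denominator of the coordinates of $x$, and put
\[
N=M'-H .
\]
This is an integer matrix of rank $n^{O(1)}$ that vanishes wherever $M$ does. It is almost cheap by Lemma~\ref{lem:reserve}. Each of its columns is computed from the code of $x$ by a circuit of size $n^{O(1)}$. We round it as in \cite{Rothvoss,BDP}, and then restore its zeros.

\begin{lemma}\label{lem:round}
There is a cheap matrix $G$ that vanishes wherever $M$ does and lies within a moderate multiple of $\sqrt\varepsilon$ of $N$. Each column of $G$ is computed from the code of $x$ by a circuit of size $(nk)^{O(1)}$.
\end{lemma}

\begin{proof}
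Write $\approx$ for equality up to a moderate multiple of $\varepsilon$. We have $N(x,f)\approx\langle A_x,B_f\rangle$ for real psd matrices of size $K\leq(nk)^{O(1)}$. Every nonnegative matrix with $|X|$ rows has a diagonal factorization of size $|X|$, so we may assume that $K$ is also moderate. Restricting to the range of $\sum_xA_x$ and changing basis, we may assume that $\sum_xA_x$ is the identity. Then $A_x$ has trace at most $K$, and the trace of $B_f$ is $\sum_x\langle A_x,B_f\rangle$, which is moderate.

The pairs $(N(\cdot,f),B_f)$ span a space of dimension $r\leq n^{O(1)}+K^2$. Choose $f_1,\dots,f_r$ as in Proposition~\ref{prop:quotes}(2), and round the entries of $B_{f_1},\dots,B_{f_r}$ to multiples of $\varepsilon$. Given the code of $x$, we compute the numbers $b_l=N(x,f_l)$ and apply Proposition~\ref{prop:quotes}(3) to the rounded matrices. Since $A_x$ is a candidate, the output $A_x'$ satisfies $\langle A_x',B_{f_l}\rangle\approx N(x,f_l)$ for all $l$. By the choice of the $f_l$, it follows that $\langle A_x',B_f\rangle\approx N(x,f)$ for all $f\in Y$.

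Compute a rational $LDL^T$ decomposition of $A_x'$ and approximate the square roots of the pivots. This gives a $K\times K$ matrix $U_x$ whose entries are moderate numbers in $\varepsilon\ZZ$, with $U_xU_x^T\approx A_x'$. The whole computation takes time $(nk)^{O(1)}$ once the data attached to $f_1,\dots,f_r$ are fixed, so it is performed by a circuit of that size. Likewise choose $V_f$, with moderate entries in $\varepsilon\ZZ$, such that $V_fV_f^T\approx B_f$. We do not need to compute $V_f$. With ordinary matrix products and the Frobenius norm, we have $\|U_x^TV_f\|^2\approx N(x,f)$. Define
\[
G(x,f)=\bigl\|U_x^TV_f-U_{\pi(x,f)}^TV_f\bigr\|^2=\Bigl\|U_x^TV_f-\sum_i\chi_i(x,f)\,U_{y_i}^TV_f\Bigr\|^2 .
\]

The first expression shows that $G$ vanishes wherever $M$ does. The second shows that $G$ is cheap, by Lemma~\ref{lem:rules}(3), because $U_{y_i}^TV_f$ depends only on $f$. Since $N(y_i,f)=0$, the norm of $U_{y_i}^TV_f$ is at most a moderate multiple of $\sqrt\varepsilon$, and hence so is $|G-N|$. To compute the column $f$, build $V_f$, $p_f$, the $y_i$ and the $U_{y_i}$ into the circuit.
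\end{proof}

It remains to absorb $N-G$ into the reserve. This gives our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $P\subset\RR^d$ be a full-dimensional polytope whose vertices have $n$-bit coordinates, where $n\geq\max(d,2)$. Suppose that $S_P$ has real psd rank at most $k$, or merely lies entry-wise within $2^{-n^c}$ of a matrix that does.
\begin{enumerate}
\item Let $Y$ be any set of affine functions with $n$-bit integer coefficients that satisfy \eqref{eq:simplex}. Then the matrix of their values at the vertices of $P$ has a rational psd factorization of size $(nk)^{O(1)}$ whose entries have $(nk)^{O(1)}$ bits.
\item If $P$ is simple or simplicial, then $S_P$ has such a factorization, and $P$ has an exact semidefinite lift with rational coefficients and total encoding length $(nk)^{O(1)}$.
\end{enumerate}
\end{theorem}

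\begin{proof}
Put $E=N-G$. This matrix vanishes wherever $M$ does, and its columns are computed by circuits of size $(nk)^{O(1)}$. Its rank $r$ is at most $(nk)^{O(1)}$ and at most $|X|$. Its entries are bounded in absolute value by a power of two $\eta\geq\varepsilon$ that is at most a moderate multiple of $\sqrt\varepsilon$. Since moderate bounds do not depend on $c$, we can fix $c$ so that $24\,\eta\,|X|\leq1$ for all $n\geq2$.

By Proposition~\ref{prop:quotes}(2) there are columns $E_1,\dots,E_r$ of $E$ such that $E(x,f)=\sum_l\kappa_l(f)E_l(x)$ with $|\kappa_l(f)|\leq1$. By Cramer's rule the coefficients are rational numbers with $(nk)^{O(1)}$ bits. Apply Lemma~\ref{lem:circuit} to each $E_l$, substitute $y=y_i$, and scale the column $f$ by $|\kappa_l(f)|$, choosing the sign that matches $\kappa_l(f)$. Since $E(y_i,f)=0$, we obtain
\[
-E(x,f)=\sum_l\kappa_l(f)\bigl(E_l(y_i)-E_l(x)\bigr)\cle24\,\eta\,r\,\Delta(x,y_i)\cle\Delta(x,y_i).
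\]
Multiplying by $\chi_i$ and summing over $i$ gives $-E\cle H$. Hence
\[
M'=G+(H+E)
\]
is a sum of two cheap matrices. Rescaling its rows proves (1).

If $P$ is simplicial, its facet inequalities satisfy \eqref{eq:simplex} and have $n^{O(1)}$ bits. So $S_P$ is cheap by (1), applied with $n^{O(1)}$ in place of $n$. If $P$ is simple, take its polar with respect to the average of $d+1$ affinely independent vertices. The polar is simplicial and its vertices have $n^{O(1)}$ bits. Its slack matrix is the transpose of $S_P$, with rows and columns scaled by positive numbers of $n^{O(1)}$ bits, so again $S_P$ is cheap. These reductions only require a larger constant $c$.

Finally, a factorization $f(x)=\langle A_x,B_f\rangle$ of size $K$ defines the convex set
\begin{equation}\label{eq:lift}
Q=\{z\in\RR^d:\text{there is a psd matrix }A\text{ with }f(z)=\langle A,B_f\rangle\text{ for all }f\in Y\}.
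\end{equation}
It contains every vertex of $P$, and every $f\in Y$ is nonnegative on it. Thus $Q=P$ when $Y$ consists of the facet inequalities. The equations are consistent and have at most $d+K^2$ unknowns, so we need to keep only that many of them.
\end{proof}

\begin{remark}
The polytope of \cite{GFR} is a prism over a quadrilateral and is therefore simple. So the size in Theorem~\ref{thm:main}(2) cannot in general be taken equal to $k$.
\end{remark}

Part (1) places no condition on $P$, and so it applies to the polytopes of combinatorial optimization.

\begin{corollary}\label{cor:01}
Let $P\subset\RR^d$ be a full-dimensional $0/1$ polytope with a real semidefinite lift of size $k$, and let $n\geq\max(d,2)$. There is a convex set $Q\supseteq P$, with a rational semidefinite lift of encoding length $(nk)^{O(1)}$, that has the following property. Every linear objective with $n$-bit integer coefficients and a unique maximizer over $P$ has the same unique maximizer over $Q$.
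\end{corollary}

\begin{proof}
Let $Y$ consist of the functions $z\mapsto\max_P\langle w,\cdot\rangle-\langle w,z\rangle$, where $w$ runs over the integer vectors with $(n+2)$-bit entries that have a unique maximizer over $P$. Apply Theorem~\ref{thm:main}(1), with $O(n)$ in place of $n$, and define $Q$ by \eqref{eq:lift}. Suppose that $w$ has $n$-bit entries and unique maximizer $x$. Then $x$ is also the unique maximizer of $2w\pm\mathbf e_a$ for each unit vector $\mathbf e_a$. So every $z\in Q$ satisfies $|z_a-x_a|\leq2\langle w,x-z\rangle$ for all $a$.
\end{proof}

Any integer objective $w$ can be replaced by $2^dw+(1,2,\dots,2^{d-1})$, whose maximizer over $P$ is unique and also maximizes $w$. Thus a single short rational program finds an exactly optimal vertex for every objective of a given bit length.

We close with the setting of Cohen and Rothblum. Because the hypothesis may be approximate, we can also start from second-order cone factorizations, that is, psd factorizations with $2\times2$ diagonal blocks.

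\begin{theorem}\label{thm:lp}
Let $P$ and $n$ be as in Theorem~\ref{thm:main}. Suppose that $S_P$ lies within $2^{-n^c}$ of a matrix of real nonnegative rank at most $k$, or that $S_P$ is a sum of $k$ matrices of real psd rank at most two. Then both conclusions of Theorem~\ref{thm:main} hold for nonnegative factorizations and linear lifts, with $(nk)^{O(\log(nk))}$ in place of $(nk)^{O(1)}$.
\end{theorem}

\begin{proof}
Under the first hypothesis we repeat the argument with diagonal factors. Non-diagonal factors were used in only three places.

In Lemma~\ref{lem:hash}, relation \eqref{eq:base} already holds for the diagonal cost. Use all $q^{\ell r}$ sequences $\alpha_1,\dots,\alpha_r$ in place of walks. Then $e=\mu^r$ and $\rho^r\leq\gamma$, and
\[
\delta_i(\rho^r-\mu^r)=\delta_i(\rho-\mu)\sum_{j<r}\rho^j\mu^{r-1-j}
\]
has diagonal cost $s^{O(\log s)}$. Lemma~\ref{lem:circuit} follows with the same bound. It is used only in the last step of the proof, so all the other bounds remain polynomial.

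In Lemma~\ref{lem:reserve}, we used the matrix $(u-u')^2$ with $u,u'\in[-1,1]$. By \eqref{eq:fold}, for every $j$ it lies within $4^{1-j}$ of a matrix of nonnegative rank at most $2j$. Take $j=n^c$.

In Lemma~\ref{lem:round}, the normalization is now a diagonal scaling. Let $a_x$ and $b_f$ be the diagonals of $A_x'$ and $B_f$, rounded down to multiples of $\varepsilon$. Then $\langle a_x,b_f\rangle\approx N(x,f)$. Choose a power of two $\theta\geq\varepsilon$, at most a moderate multiple of $\sqrt\varepsilon$, such that $\langle a_x,b_f\rangle\leq\theta^2$ whenever $f(x)=0$. Replace by zero all entries of these vectors that are at most $\theta$. The inner products of the new vectors form a matrix $G$ with the required properties.

It remains to reduce the second hypothesis to the first. Each of the $k$ summands has moderate entries. After the normalization in Lemma~\ref{lem:round}, it is a sum of four matrices $\langle a_x,b_f\rangle^2$ with moderate vectors $a_x,b_f\in\RR^2$. Split the rows according to which coordinate of $a_x$ is larger in absolute value. After scaling rows and possibly swapping coordinates, we may assume that $a_x=(1,u)$ with $|u|\leq1$. Write $b_f=(b_1,b_2)$. On the columns with $|b_1|\geq|b_2|$, the matrix
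\[
|b_1+ub_2|=\tfrac12(1+u)|b_1+b_2|+\tfrac12(1-u)|b_1-b_2|
\]
has nonnegative rank at most two, so its square has nonnegative rank at most four. On the other columns, $\langle a_x,b_f\rangle^2=b_2^2(u-u')^2$ with $|u'|<1$, and we use \eqref{eq:fold} as above. Hence $S_P$ lies within $2^{-n^c}$ of a matrix of nonnegative rank $kn^{O(1)}$.
\end{proof}

\begin{remark}
Our results do not cover faces with affinely dependent vertices, and so they do not settle the conjecture of Rothvo{\ss} or its semidefinite analogue. Corollary~\ref{cor:01} establishes that analogue only for objectives of polynomial bit length with a unique optimum. We also do not know whether the bound on the size in Theorem~\ref{thm:main} can be made polynomial in $k$ alone.
\end{remark}

\end{document}
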